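# Leakage Equals Model-Reduction Error: Linear Privacy-Preserving Codes for Stable Plants Over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless sensor can protect its data without a key by subtracting a weighted copy of previously acknowledged data. This paper determines how much such lightweight mechanisms can hide about a stable linear Gaussian plant. We consider all codes with real-valued packets of dimension $d_z$ from which the user recovers every delivered measurement by a linear decoder with $m$ registers. The eavesdropper estimates optimally and is only known to miss at least $\ell$ delivered packets. We prove that the infimal worst-case long-run leakage equals the error of the best time-varying approximation, of order $r=\min\{m,\ell d_z\}$, to the innovation-driven Kalman filter. For codes with fixed weights acting on raw measurements and $m\le \ell d_z$, it equals the classical $H_2$ model-reduction error. The lower bound extends to stochastic rounding, with an enlarged noise covariance, and to persistently fading wiretap channels, with a correction linear in their loss rate. For $d_x\ge r$ states and $d_y$ outputs, the fraction that can be hidden on the worst plant is of order $r/d_x$, up to a factor $\log 2d_y$. Examples show that a larger scalar weight can weaken privacy, and that time-varying weights can outperform fixed ones by an arbitrarily large factor.

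## 1 Introduction

Remote estimation over a wireless link exposes the state of a plant to any receiver in range. Packet losses offer a defence that needs no key. If each packet is encoded relative to data that the user has acknowledged, an eavesdropper that misses a delivered packet loses its reference. Such a miss is called a critical event.

This idea is due to Tsiamis, Gatsis and Pappas (2018a, 2018b, 2020). Their codes transmit a full state vector and subtract a matrix-weighted reference. For a stable plant, one critical event drives the eavesdropper's error covariance to its open-loop value. Output measurements are listed as future work in Tsiamis et al. (2018b). Later designs address general linear systems (Marelli et al., 2025), links without acknowledgments (Kennedy et al., 2022) and partial encryption (Hu et al., 2026).

Huang, Jia and He (2025) proposed a lighter privacy-preserving mechanism (PPM) for Markov fading channels (MFCs). It encodes only the innovation, stores one reference and uses a scalar weight $a>1$. They examine an eavesdropper that misses a single packet, and conclude that its error diverges, faster for larger $a$. That eavesdropper, however, runs the user's decoder forward from a wrong reference. It remains to be determined what a small memory, short packets and few critical events can achieve against the optimal eavesdropper. We know of no earlier converse in these three resources.

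The contributions are as follows. They concern stable plants and linear decoders.

1. Every regular reduced-order model of the Kalman filter is converted into a code whose leakage is asymptotically at most the model's error (Theorem 1). The code uses unquantized packets and no channel statistics.
2. An explicit attack gives a matching lower bound, even for nonlinear and randomized encoders (Theorem 2). This determines the optimal leakage (Theorem 3). In particular, one critical event with innovation-sized packets cannot give perfect secrecy when the filter's order exceeds $d_y$, however large the memory.
3. An order-$r$ code, $r\le d_x$, can always hide a fraction $c\,r/(d_x\log 2d_y)$ of what uncoded transmission reveals. On some plants no such code hides more than $r/d_x$ (Theorem 4).

Several ingredients are classical. A non-minimum-phase filter conceals part of its input from a causal observer (see Lippi and Reichlin, 1994). The $H_2$ reduction problem goes back to Meier and Luenberger (1967), and its formulation through shift-invariant subspaces appears in Baratchart et al. (1991). Time-varying state-space approximation is developed by Dewilde and van der Veen (1998). The contribution here is the exact equivalence between model reduction and acknowledgment-based secrecy, together with its quantitative consequences.

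Section 2 states the problem and Section 3 constructs the codes. Section 4 proves the limits, Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $X^*$ is the conjugate transpose. Eigenvalues $\lambda_i(\cdot)$ of a symmetric matrix are listed in decreasing order. A matrix is stable if its spectral radius is below one. For $T(\zeta)=\sum_iT_i\zeta^i$ we write $\|T\|_2^2=\sum_i\|T_i\|_F^2$.

## 2 Problem Statement

### 2.1 Dynamic System Model

Consider
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^{d_x}$ and $y_k\in\mathbb R^{d_y}$. The variables $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. We assume that $A$ is stable, $R>0$, $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable.

Let $P$ be the steady-state prediction covariance of the Kalman filter, and take $x_0\sim\mathcal N(0,P)$. Put $S=CPC^\top+R$ and $B=PC^\top S^{-1/2}$. The estimate $x^\circ_k=\mathbb E[x_k\mid y_0,\dots,y_k]$ satisfies
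$$x^\circ_k=Ax^\circ_{k-1}+B\nu_k,\qquad y_k=CAx^\circ_{k-1}+S^{1/2}\nu_k, \tag{2}$$
where $x^\circ_{-1}=0$ and the $\nu_k$ are independent $\mathcal N(0,I)$ vectors.

We abbreviate (2) as $y=\mathcal M\nu$. The causal inverse $\mathcal M^{-1}$ is the Kalman filter, which is stable and hence preserves square summability. The covariance of $x_k^\circ$ increases to
$$\Lambda=\sum_{i\ge0}A^iBB^\top (A^i)^\top .$$

### 2.2 Wireless Channel Model

Let $\gamma_k=1$ if the user receives packet $k$, and $\gamma_k^e=1$ if the eavesdropper does. Otherwise these variables are zero. The user acknowledges $\gamma_k$ reliably and publicly. Slot $k$ is a *critical event* if $\gamma_k=1$ and $\gamma_k^e=0$.

In an MFC (Quevedo et al., 2013), the outcomes are drawn independently given the states of an ergodic finite Markov chain. They are independent of the plant and of the encoder's randomness. Our theorems hold for individual outcome sequences. We therefore fix the outcomes and take expectations over everything else.

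### 2.3 Encoding Scheme

A *code with $m$ registers* has packets $z_k\in\mathbb R^{d_z}$, $d_z\ge d_y$, and a decoder
$$\begin{aligned}
\varepsilon_k&=D_kz_k+H_k\xi_k, & \xi_{k+1}&=F_k\xi_k+\gamma_kG_kz_k,\\
y_k&=C\hat x_k+\varepsilon_k, & \hat x_{k+1}&=A(\hat x_k+\gamma_kK_k\varepsilon_k),
\end{aligned} \tag{3}$$
with $\xi_k\in\mathbb R^m$, $\xi_0=0$ and $\hat x_0=0$. The matrices are public causal functions of time and of the acknowledgments. The value $m=\infty$ means that $\xi_k$ may store all delivered packets.

The sensor may generate $z_k$ from the measurements and acknowledgments by any causal rule, possibly nonlinear or randomized. Since it cannot foresee $\gamma_k$, it must make (3) hold in every slot. The predictor $\hat x_k$ is not counted among the registers.

A code has *fixed weights* if $K_k=0$, $F_k=F$ and $H_k=H$. It then acts directly on the measurements.

**Remark 1.** Before rounding, the PPM of Huang et al. (2025) is
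$$z_k=(\varepsilon_k-a^{k-t_k}\varepsilon_{t_k})/s, \tag{4}$$
where $t_k$ is the last delivery before $k$. It has the form (3) with $m=d_z=d_y$ and $(D_k,H_k,F_k,G_k)=(sI,I,aI,asI)$. The matrix-weighted references of Tsiamis et al. have the same form.

### 2.4 Decoding State Estimator

The user recovers $y_k$ whenever $\gamma_k=1$. It can therefore run the intermittent Kalman filter of Sinopoli et al. (2004), exactly as without coding.

The eavesdropper's information $\mathcal I_k^e$ consists of the outcomes up to time $k$ and all intercepted packets, including those lost by the user. Its estimate is $\hat x_k^e=\mathbb E[x_k\mid\mathcal I_k^e]$. The *leakage* is the resulting reduction in mean-square error:
$$L_k=\operatorname{tr}\operatorname{Cov}[x_k]-\mathbb E\|x_k-\hat x_k^e\|^2=\mathbb E\|\hat x^e_k\|^2 .$$
Perfect secrecy corresponds to $L_k\to0$. Intercepting every uncoded measurement gives $L_k\to\operatorname{tr}\Lambda$.

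### 2.5 Problem

**Definition 1.** For $\ell\ge1$, let
$$\mathcal L(m,d_z,\ell)=\inf_{\text{codes}}\ \sup_{\text{outcomes}}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}L_k,$$
where the supremum is over outcome sequences with at least $\ell$ critical events. Define $\bar{\mathcal L}(m,d_z,\ell)$ in the same way using fixed-weight codes.

**Problem 1.** Determine the optimal leakage and construct codes that approach it.

**Remark 2.** Huang et al. (2025) require $\|\mathbb E[x_k-\hat x_k^e]\|\to\infty$. For the conditional mean this expectation is zero, so no code meets that requirement against the optimal eavesdropper. Definition 1 retains their worst-case view of the wiretap channel and measures the optimal error.

## 3 Privacy-Preserving State Estimation

### 3.1 Reduced-Order Models

A *model of order $r$* is a deterministic real linear system
$$\eta_k=\hat F_k\eta_{k-1}+\hat G_k\nu_k,\qquad \eta_k\in\mathbb R^r,\quad \eta_{-1}=0,$$
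with output $\hat W_k\eta_k$ and error $J_k=\mathbb E\|x_k^\circ-\hat W_k\eta_k\|^2$. Define
$$\mathcal E_r=\inf_{\text{models of order } r}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}J_k ,\qquad \mathcal E_0=\operatorname{tr}\Lambda.$$

Restricting to constant matrices with $\hat F$ stable gives
$$\bar{\mathcal E}_r=\inf\big\|(I-\zeta A)^{-1}B-\hat W(I-\zeta\hat F)^{-1}\hat G\big\|_2^2\ \ge\ \mathcal E_r .$$
This is the classical $H_2$ model-reduction problem. It is nonconvex, and numerical methods are described by Gugercin et al. (2008).

A model is *regular* if it is periodic, every $\hat F_k$ is invertible, and $\Phi_k=\hat F_k\cdots\hat F_0\to0$.

**Lemma 1.** *Let $c_0=\sum_{i\ge1}\operatorname{tr}(A^i\Lambda (A^i)^\top)$.*

*(i) Every model of order $r$ satisfies $\sum_{k<N}J_k\ge N\mathcal E_r-c_0$ for all $N$.*

*(ii) The infima $\mathcal E_r$ and $\bar{\mathcal E}_r$ are unchanged if the models are required to be regular.*

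*(iii) $\mathcal E_r\ge\sum_{i>r}\lambda_i(\Lambda)$, and $\mathcal E_r=0$ if and only if $r\ge\operatorname{rank}\Lambda$.*

**Proof.** (i) Repeat the first $N$ steps periodically, resetting the state by taking $\hat F_0=0$. At time $jN+k$, the target is a fresh copy of $x_k^\circ$ plus the independent term $A^{k+1}x^\circ_{jN-1}$. The total error in each period is thus at most $\sum_{k<N}J_k+c_0$. This quantity is therefore at least $N\mathcal E_r$.

(ii) Apply the same repetition to a nearly optimal model, with $N$ large. The result is nearly optimal and periodic, and its transition matrix over one period is zero. A small perturbation makes each $\hat F_k$ invertible and preserves stability. The average error of a stable periodic model is continuous in its matrices. The same perturbation works for constant models.

(iii) The output at time $k$ lies in a deterministic subspace of dimension at most $r$. Hence $J_k\ge\sum_{i>r}\lambda_i(\operatorname{Cov}[x_k^\circ])$, and we let $k\to\infty$. Conversely, restricting the state equation in (2) to the range of $\Lambda$ gives an exact model of order $\operatorname{rank}\Lambda$. ∎

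### 3.2 Privacy-Preserving Mechanism

The mechanism makes the state of a reduced model asymptotically independent of everything the eavesdropper sees. Fix a regular model of order $r$ and put
$$U_k=(\Phi_k^{-1}\hat G_k)^\top\in\mathbb R^{d_y\times r}.$$
Choose matrices $H_k\in\mathbb R^{d_y\times r}$ and $G_k\in\mathbb R^{r\times d_z}$ such that:

- **(a)** the sequence $H_k-(\mathcal MU)_k$ is square summable, where $\mathcal M$ acts on each column;
- **(b)** any $r$ columns of $[G_0,G_1,\dots]$ are linearly independent.

For example, take $H_k=(\mathcal MU)_k$ and distinct Vandermonde columns. The code is
$$z_k=\begin{bmatrix}y_k-H_k\xi_k\\ \omega_k\end{bmatrix},\qquad \xi_{k+1}=\xi_k+\gamma_kG_kz_k . \tag{5}$$
Here $\omega_k\sim\mathcal N(0,I_{d_z-d_y})$ is independent noise generated by the sensor. It is absent when $d_z=d_y$.

**Theorem 1.** *Let $1\le r\le\ell d_z$. For every outcome sequence with at least $\ell$ critical events, the $r$-register code (5) satisfies*
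$$L_k\le J_k+o(1).$$
*If the regular model has constant matrices, the code can be chosen with fixed weights.*

**Proof.** For fixed outcomes, the map from $(\nu_i,\omega_i)_{i\le k}$ to $(z_i)_{i\le k}$ is a causal linear bijection. Let $j_1<\dots<j_\ell$ be critical events. By (b), for each $b\in\mathbb R^r$ there are perturbations $\delta z_{j_t}$, linear in $b$, such that
$$\sum_{t=1}^{\ell}G_{j_t}\,\delta z_{j_t}=b .$$

Apply these perturbations and leave every other packet unchanged. The eavesdropper's data do not change. For all $i>j_\ell$, delivered or not, we have $\delta\xi_i=b$ and $\delta y_i=H_ib$. By (a) and the stability of $\mathcal M^{-1}$,
$$\delta\nu_i=(U_i+\Delta_i)b,\qquad \delta\omega_i=\Delta_i'b,$$
where $\Delta$ is square summable and $\Delta'$ has finite support.

Write the intercepted data up to time $k$ as $Zg$, where $g=(\nu_i,\omega_i)_{i\le k}$ is standard Gaussian. If $Zu=0$, then $u^\top g$ is independent of $Zg$. Applying this to the perturbations above shows that
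$$\sum_{i\le k}U_i^\top\nu_i+\chi_k,\qquad \chi_k=\sum_{i\le k}\big(\Delta_i^\top\nu_i+\Delta_i'^\top\omega_i\big),$$
is independent of $\mathcal I_k^e$. Moreover, $\sup_k\mathbb E\|\chi_k\|^2<\infty$.

Multiplying by $\Phi_k$, we see that $\eta_k+\Phi_k\chi_k$ is centred and independent of $\mathcal I^e_k$. So is $x_k-x_k^\circ$. Therefore
$$\hat x_k^e=\mathbb E\big[x_k^\circ-\hat W_k\eta_k-\hat W_k\Phi_k\chi_k\ \big|\ \mathcal I_k^e\big].$$
Conditional expectation contracts the mean-square norm, so $\sqrt{L_k}\le\sqrt{J_k}+O(\|\Phi_k\|)$. Since $J_k$ is bounded, the first claim follows.

For a constant model, put $F=(\hat F^\top)^{-1}$, so that $U_k=\hat G^\top F^{k+1}$. Define
$$H=S^{1/2}\hat G^\top+\sum_{j\ge1}CA^jB\hat G^\top F^{-j}.$$
Then
$$HF^{k+1}-(\mathcal MU)_k=CA^{k+1}\sum_{i\ge0}A^iB\hat G^\top F^{-i}$$
is square summable. Thus $H_k=HF^{k+1}$ satisfies (a). In the coordinates $F^{k+1}\xi_k$, the code has fixed weights $(F,H)$. ∎

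**Remark 3.** Packet amplitudes are not constrained in this model. The gains $G_k$ are nevertheless almost free, since (b) asks each new column to avoid only finitely many proper subspaces. They can be chosen online, arbitrarily close to any preferred observer gains.

## 4 Performance Analysis

### 4.1 Optimal Leakage

We first analyze an uninterrupted run of interceptions. The eavesdropper decodes with wrong registers, whitens the result, and projects out the directions that the register mismatch can affect.

**Proposition 1.** *There is a constant $c_1$, depending only on $(A,C,Q,R)$, with the following property. Suppose that the eavesdropper intercepts $N$ consecutive packets of a code with $m$ registers, after at most $\ell$ critical events. Let $r=\min\{m,\ell d_z\}$. Then the leakage summed over these slots is at least $N\mathcal E_r-c_1$.*

**Proof.** Write $n=d_x$ and relabel the slots as $0,\dots,N-1$. The case $N\le n$ is covered by taking $c_1\ge n\operatorname{tr}\Lambda$, so assume $N>n$.

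*Step 1: decoding.* The eavesdropper runs (3) from the start of transmission, replacing missed packets by zero. At the beginning of the run, its register mismatch lies in a known subspace of dimension at most $r$. Let $\theta\in\mathbb R^r$ parametrize this mismatch, and let $\beta$ be its predictor mismatch. By linearity of (3), it obtains
$$y_i+CA^i\beta+\Psi_i\theta,\qquad 0\le i<N, \tag{6}$$
with known matrices $\Psi_i$. Nothing is assumed about the distribution of $\beta$ or $\theta$.

*Step 2: whitening.* By observability, there is a linear function $\check x_n$ of $y_0,\dots,y_{n-1}$ such that $x_n-\check x_n$ depends only on $w_1,\dots,w_n$ and $v_0,\dots,v_{n-1}$. Start a Kalman predictor at $\check x_n$, with the covariance of this error.

Let $\check x_i$, $P_i$ and $S_i$ be its predictions, error covariances and residual covariances. Its errors obey the usual Kalman recursion. Hence the normalized residuals
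$$\nu_i'=S_i^{-1/2}(y_i-C\check x_i),\qquad i\ge n,$$
are independent $\mathcal N(0,I)$ vectors.

These residuals do not depend on the state at the start of the run. The linear map $y\mapsto\nu'$ therefore annihilates $CA^i\beta$. Applied to (6), it gives the eavesdropper $\nu_i'+\Psi_i'\theta$, with known $\Psi'_i$.

Since $\check x_i-A^{i-n}\check x_n$ is a combination of earlier residuals,
$$B_i:=\mathbb E[x_i\nu_i'^\top]=P_iC^\top S_i^{-1/2}+A^{i-n}\,\mathbb E[\check x_n\nu_i'^\top].$$
The last expectation involves only noises within the run, and is bounded by a constant of the plant. Under our assumptions the Riccati recursion converges exponentially to $P$ from any initial covariance (Anderson and Moore, 1979). Thus $\sum_i\|B_i-B\|_F$ is bounded by a constant of the plant. Also, $\mathbb E[x_k\nu_i'^\top]=A^{k-i}B_i$ for $k\ge i$.

*Step 3: projection.* For $k\ge n$, let $\Pi_k$ be the orthogonal projection onto the column space of the stacked matrices $\Psi_n',\dots,\Psi_k'$. The eavesdropper knows $(I-\Pi_k)\nu'_{n:k}$. Define the block rows
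$$T_k'=[A^{k-i}B_i]_{i=n}^k,\qquad T_k=[A^{k-i}B]_{i=n}^k .$$
The estimator $T_k'(I-\Pi_k)\nu'_{n:k}$ reduces the mean-square error by $\|T_k'(I-\Pi_k)\|_F^2$. The conditional mean does at least as well, so
$$L_k\ \ge\ \|T_k(I-\Pi_k)\|_F^2-2\sqrt{\operatorname{tr}\Lambda}\,\|T_k'-T_k\|_F . \tag{7}$$

Now consider the order-$r$ model $\eta_k=\eta_{k-1}+\Psi_k'^\top\nu_k$, with both it and (2) started at time $n$. With the least-squares output matrices, its error is exactly $\|T_k(I-\Pi_k)\|_F^2$. By Lemma 1(i), these errors sum to at least $(N-n)\mathcal E_r-c_0$.

Finally,
$$\sum_k\|T_k'-T_k\|_F\le\sum_{j\ge0}\|A^j\|\sum_i\|B_i-B\|_F .$$
Summing (7) and using $\mathcal E_r\le\operatorname{tr}\Lambda$ completes the proof. ∎

**Theorem 2.** *There is a constant $c$, depending only on $(A,C,Q,R)$, such that the following holds for every code with $m$ registers. If the eavesdropper misses $M$ of the first $N$ packets, and at most $\ell$ of these misses are critical, then*
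$$\sum_{k<N}L_k\ \ge\ N\,\mathcal E_{\min\{m,\ell d_z\}}-c\,(M+1).$$

**Proof.** The intercepted slots form at most $M+1$ runs. Apply Proposition 1 to each run. In each missed slot use $L_k\ge0\ge\mathcal E_r-\operatorname{tr}\Lambda$. ∎

The attack is linear, so it also applies to stochastic rounding.

**Corollary 1.** *Suppose that (3) returns $y_k+e_k$ in place of $y_k$. Assume that $\operatorname{Cov}[e_k]\le\sigma^2I$, and that $e_k$ has zero mean given $x_0$, all plant and measurement noises, and the earlier errors. Then Theorem 2 holds with $\mathcal E_r$ and $c$ computed for the noise covariance $R+\sigma^2I$.*

**Proof.** Use the estimator of Proposition 1 designed for $R+\sigma^2I$. Its analysis did not use the value of the initial covariance. Its error is a linear function of the mutually uncorrelated vectors $x_0$, $w_i$ and $v_i+e_i$. Since $\operatorname{Cov}[v_i+e_i]\le R+\sigma^2I$, its mean-square error is at most the value for the Gaussian model. ∎

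The quantized PPM of Huang et al. (2025), with step $\delta$ and data-independent filter gains, is covered with $\sigma^2=s^2\delta^2/4$ and $m=d_y$.

For fixed weights, the hidden variables form a time-invariant model.

**Proposition 2.** *For a fixed-weight code with $m<\infty$ registers and an eavesdropper that misses finitely many packets, $\liminf_kL_k\ge\bar{\mathcal E}_m$.*

**Proof.** From some time $k_0$ onward, the eavesdropper knows $y_i+HF^{i-k_0}\theta$ for an unknown $\theta$. For large $k$, it therefore knows $\sum_{i=0}^t\alpha_i^\top y_{k-i}$ whenever
$$\sum_{i=0}^t\alpha_i^\top HF^{t-i}=0. \tag{8}$$

Pass to the stationary two-sided version of (1)–(2). Let $\mathcal H$ be the closed span of the components of $y_i$, $i\le0$, which is also that of $\nu_i$, $i\le0$. Let $\mathcal V_t\subset\mathcal H$ consist of the variables $\sum_{i=0}^t\alpha_i^\top y_{-i}$ satisfying (8).

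The spaces $\mathcal V_t$ increase, and the closure $\mathcal V$ of their union is invariant under delay. Letting first $k$ and then $t$ tend to infinity gives
$$\liminf_kL_k\ge\mathbb E\|\operatorname{Proj}_{\mathcal V}x_0^\circ\|^2 . \tag{9}$$

The complement $\mathcal H\ominus\mathcal V$ has dimension at most $m$. Otherwise an $(m+1)$-dimensional subspace of it would project injectively into the span of $y_{-t},\dots,y_0$ for large $t$. Its image would be orthogonal to $\mathcal V_t$, which has codimension at most $m$ there.

Let $\eta_0$ list an orthonormal basis of this complement, and let $\eta_k$ be its time shifts. The space $\mathcal H$ is the orthogonal sum of the span of $\nu_0$, the span of $\eta_{-1}$, and the delayed copy of $\mathcal V$. The last of these lies in $\mathcal V$ and is orthogonal to $\eta_0$. Hence
$$\eta_0=\hat F\eta_{-1}+\hat G\nu_0$$
for constant matrices. Since $\hat F^j=\mathbb E[\eta_0\eta_{-j}^\top]\to0$, the matrix $\hat F$ is stable.

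Finally, $\operatorname{Proj}_{\mathcal V}x^\circ_0=x_0^\circ-\hat W\eta_0$ for some $\hat W$. The right side of (9) is thus at least $\bar{\mathcal E}_m$. ∎

We can now solve Problem 1.

**Theorem 3.** *For the stable plant of Section 2.1, codes of the form (3), $1\le m\le\infty$, $d_z\ge d_y$ and $1\le\ell<\infty$,*
$$\mathcal L(m,d_z,\ell)=\mathcal E_{\min\{m,\ell d_z\}} .$$
*If $m\le\ell d_z$, then also $\bar{\mathcal L}(m,d_z,\ell)=\bar{\mathcal E}_m$.*

**Proof.** The upper bounds follow from Lemma 1(ii) and Theorem 1. For the lower bounds, take any user outcome sequence with at least $\ell$ deliveries. Let the eavesdropper miss exactly $\ell$ delivered packets and nothing else. Then apply Theorem 2 and Proposition 2. ∎

The proof shows that the optimal value does not depend on the user's channel.

**Corollary 2.** *(i) $\mathcal L(m,d_z,\ell)=0$ if and only if $m\ge\operatorname{rank}\Lambda$ and $\ell d_z\ge\operatorname{rank}\Lambda$. If these inequalities hold and $A$ is invertible, a fixed-weight code gives $L_k\to0$ after any $\ell$ critical events.*

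*(ii) Consider an MFC in which critical events have positive stationary probability and the eavesdropper has stationary loss rate $q$. Let $m<\infty$. Almost surely, every code with $m$ registers has long-run average leakage at least $\mathcal E_m-cq$. For each $\kappa>0$, one code with $d_z=d_y$, chosen independently of the MFC, has long-run average leakage at most $\mathcal E_m+\kappa$ almost surely.*

**Proof.** For (i), use Lemma 1(iii). When $A$ is invertible, the exact model in its proof is regular, so Theorem 1 applies. For (ii), the ergodic theorem gives $M/N\to q$ and infinitely many critical events. Apply Theorems 2 and 1, with Lemma 1(ii). ∎

### 4.2 Privacy Gained per Register

By Theorem 3, the best hidden fraction at order $r$ is $h_r=1-\mathcal E_r/\operatorname{tr}\Lambda$. We next bound it independently of the pole locations and of the conditioning of the plant.

The key step is that a system of order $n$ always has a substantial first-order component. Area-integral estimates of this kind are classical for scalar rational functions (see Dyn'kin, 1997). We give a state-space proof for matrix functions.

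**Lemma 2.** *Let $T(\zeta)=W(I-\zeta A)^{-1}B$, where the matrices are complex, $A$ is stable of size $n$, and $B$ has $p$ columns. Put*
$$\mu^2=\max_{|\zeta|<1}(1-|\zeta|^2)\|T(\zeta)\|^2 .$$
*Then $\|T\|_2^2\le c_2\,n\log(2p)\,\mu^2$ for an absolute constant $c_2\ge1$.*

**Proof.** Remove unreachable states and choose coordinates with $AA^*+BB^*=I$. Then $\|A\|\le1$ and $\|T\|_2=\|W\|_F$. With $V=(I-A^*A)^{1/2}$, telescoping gives
$$\sum_{i\ge0}A^iBB^*A^{*i}=I,\qquad\sum_{j\ge0}A^{*j}V^*VA^j=I. \tag{10}$$

Define
$$X(\zeta)=(I-\zeta A)^{-1}B,\qquad Y(\zeta)=V(I-\zeta A)^{-1},\qquad \Theta=YX=\sum_{k\ge0}(k+1)\zeta^kVA^kB .$$
Write $\zeta=\varrho e^{i\vartheta}$ and $u=1-\varrho^2$. Let $\int$ denote integration over the disc against normalized area $du\,d\vartheta/2\pi$. Since $\int\zeta^j\bar\zeta^k$ equals $1/(k+1)$ for $j=k$ and zero otherwise, (10) gives
$$\int X\Theta^*Y=\sum_{i,j}A^iB\,(VA^{i+j}B)^*\,VA^j=I. \tag{11}$$
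Taking traces yields $\int\|\Theta\|_F^2=n$.

Multiply (11) by $W$ on the left and $W^*$ on the right, and take traces. This gives
$$\|W\|_F^2\le\mu\int u^{-1/2}\|\Theta\|_F\|YW^*\|_F\le\mu\,\|f\|_{L^2}\|g\|_{L^2}, \tag{12}$$
where the $L^2$ norms use $d\vartheta/2\pi$ and
$$f(\vartheta)=\int_0^1u^{-1/2}\|\Theta\|_F\,du,\qquad g(\vartheta)=\sup_{\varrho<1}\|Y(\varrho e^{i\vartheta})W^*\|_F .$$

The function $\|YW^*\|_F$ is subharmonic, so it is bounded by the Poisson integral of its boundary values. By (10), these values have $L^2$ norm $\|W\|_F$. The Hardy–Littlewood theorem bounds the $L^2$ norm of the radial maximum of a Poisson integral by an absolute multiple of the boundary $L^2$ norm (Duren, 1970, Chapter 1). Hence $\|g\|_{L^2}\le c_3\|W\|_F$ with $c_3$ absolute.

To bound $f$, let $\varphi(\vartheta)=\|Y(e^{i\vartheta})\|_F\|X(e^{i\vartheta})\|_F$. By (10) and Cauchy–Schwarz, its mean is at most $n$. We use two pointwise estimates:

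- For a contraction $Z$, the matrix $(I-\varrho Z)^{-1}(I-Z)=I-(1-\varrho)Z(I-\varrho Z)^{-1}$ has norm at most 2. Taking $Z=e^{i\vartheta}A$ gives $\|\Theta\|_F\le4\varphi$.
- By (10), $\|X\|$ and $\|Y\|$ are at most $u^{-1/2}$. Hence $\|\Theta\|_F\le\sqrt p/u$.

Use the first estimate for $u<1/\varphi$, the second for $u>p/\varphi$, and Cauchy–Schwarz in between. Then
$$f\le10\sqrt\varphi+\Big(\log p\int_0^1\|\Theta\|_F^2\,du\Big)^{1/2}.$$
Thus $\|f\|_{L^2}\le(10+\sqrt{\log p})\sqrt n$. Substituting in (12) proves the lemma. ∎

**Theorem 4.** *There is an absolute constant $c_4>0$ such that every plant of Section 2.1 satisfies*
$$h_r\ge\frac{c_4\,r}{d_x\log 2d_y},\qquad 1\le r\le d_x .$$
*For $r\ge2$, this also holds with $\bar{\mathcal E}_r$ in place of $\mathcal E_r$. For every $d_x$ and $d_y$, some plant has $h_r\le r/d_x$ for all $r\le d_x$.*

**Proof.** We use greedy approximation, as in Mallat and Zhang (1993) and Qian and Wang (2011). Start from $T(\zeta)=(I-\zeta A)^{-1}B$, for which $\|T\|_2^2=\operatorname{tr}\Lambda$.

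Let $\lambda$ attain the maximum in Lemma 2, and let $b$ be a unit vector with $\|T(\lambda)b\|=\|T(\lambda)\|$. The first-order term
$$\frac{1-|\lambda|^2}{1-\bar\lambda\zeta}\,T(\lambda)bb^*$$
is an orthogonal projection of $T$ and has squared norm $\mu^2$. Subtract it and repeat on the remainder.

During the first $d_x$ steps, the remainder has order at most $2d_x$. Each step therefore removes at least the fraction $\tau=1/(2c_2d_x\log2d_y)$ of its squared norm.

After $j=\lfloor r/2\rfloor$ steps, take the real parts of the coefficients of the approximant. This gives a real stable model of order at most $r$ and does not increase the error. Since $j\tau\le1$, for $r\ge2$ we obtain
$$1-\bar{\mathcal E}_r/\operatorname{tr}\Lambda\ \ge\ 1-(1-\tau)^j\ \ge\ j\tau/2\ \ge\ r\tau/6 .$$

For $r=1$, take the first pair $(\lambda,b)$ and set
$$\eta_k=\bar\lambda\eta_{k-1}+\sqrt{1-|\lambda|^2}\,b^*\nu_k .$$
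Then $\mathbb E|\eta_k|^2\le1$ and $\|\mathbb E[x_k^\circ\bar\eta_k]\|^2\to\mu^2$. Write $\bar\lambda=|\lambda|e^{i\alpha}$. The real and imaginary parts of $e^{-i\alpha k}\eta_k$ are each the state of a real time-varying model of order one, with variance at most one.

The variances of $x^\circ_k$ explained by these two models sum to at least $\mu^2-o(1)$. On each long horizon, one of them therefore explains at least $\mu^2/2-o(1)$ on average. Lemma 1(i) gives $\mathcal E_1\le\operatorname{tr}\Lambda-\mu^2/2$, so $h_1\ge\tau$.

For the upper bound, take $A$ diagonal with distinct entries in $(0,1)$, and $Q=I$, $R=I$. Let the first row of $C$ consist of ones, with any other rows zero. The stationary state covariance $\Sigma$ is diagonal and positive definite. The covariances between $x_k^\circ$ and $y_{k-i}$ converge to $A^i\Sigma C^\top$, whose columns together span $\mathbb R^{d_x}$. Hence $\Lambda>0$. Change state coordinates so that $\Lambda=I$. For the resulting plant, Lemma 1(iii) gives $h_r\le r/d_x$. ∎

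## 5 Examples

**The scalar weight.** Consider (4) without rounding, with no losses at the user and with the steady-state Kalman gain. Its packets are equivalent to $\nu_k-a\nu_{k-1}$.

Suppose that the eavesdropper's last miss is at time $j$. The invisible perturbations of $\nu_j,\nu_{j+1},\dots$ are exactly the sequences $a^{i-j}b$, and earlier innovations have vanishing influence on $x^\circ_k$. Projecting onto these sequences gives
$$\lim_{k\to\infty}L_k=\operatorname{tr}\Lambda-(1-a^{-2})\big\|(I-A/a)^{-1}B\big\|_F^2 . \tag{13}$$
For a scalar plant with $0<A<1$, the hidden fraction equals one at $a=1/A$. It then decreases to $1-A^2$ as $a\to\infty$. Beyond $1/A$, a larger weight weakens privacy.

**The three-tank system.** The matrix $A$ used by Huang et al. (2025) is symmetric and stable. By Gershgorin's theorem, its eigenvalues are at least $0.9541$. Thus
$$\|B\|_F^2=\operatorname{tr}\big((I-A^2)\Lambda\big)\le0.09\operatorname{tr}\Lambda .$$
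Under the assumptions of (13), the hidden fraction is at most $0.09(a+1)/(a-1)$. This is 27% for $a=2$ and 13.5% for $a=5$, two of the values simulated in that paper.

Here $d_x=d_y=3$. By Corollary 2(i), the same memory and packet size suffice for $L_k\to0$ after one critical event.

**An oscillator.** Let $A=\alpha\Omega$, where $0<\alpha<1$ and $\Omega$ is rotation by $\pi/2$. Take $C=[1\ \ 0]$, $Q=I$ and $R=1$. A constant first-order model with real pole $\lambda$ explains at most
$$\frac{1-\lambda^2}{1+\lambda^2\alpha^2}\|B\|^2\le\|B\|^2=(1-\alpha^2)\operatorname{tr}\Lambda .$$

In contrast, each coordinate of $\Omega^{-k}x_k^\circ$ is the state of a periodic first-order model. Their variances sum to $\mathbb E\|x_k^\circ\|^2$, so $h_1\ge1/2$. The eigenvalues of $\Lambda$ are in the ratio $1:\alpha^2$, so Lemma 1(iii) gives $h_1\le1/(1+\alpha^2)$.

At $\alpha=0.99$, every one-register code with fixed weights hides less than 2% in the worst case. With time-varying weights, the optimum lies between 50% and 50.6%. The ratio is unbounded as $\alpha\to1$.

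## 6 Conclusions

For stable Gaussian plants and linear decoders that recover each delivered measurement, optimal worst-case privacy is a model-reduction problem. Memory, packet dimension and critical events enter only through $\min\{m,\ell d_z\}$, and the user's fading statistics do not affect the optimum. This identifies the limit of lightweight reference-based mechanisms and gives a design method that approaches it.

The lower bound covers stochastic rounding, whereas the matching construction uses unquantized packets. Nonlinear decoders and unstable plants are not treated. The exact optimum at a fixed positive wiretap loss rate remains open, as does the necessity of the factor $\log 2d_y$ in Theorem 4.
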